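# Learning in the Nullspace: Self-Supervised MMSE Estimation of Large Quantized Images from One Frequency Band

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised losses that learn beyond the nullspace of a forward operator rely on random sampling or on transformations that move that nullspace. Translations do not move the nullspace of a blur or a Fourier mask, and they are considered useless for these operators. We show that they suffice for large quantized images. Suppose that the pixel values lie on a known finite grid, that the noise is Gaussian with known level, and that the operator stably measures the image mean and some open band of frequencies, however narrow. We construct a loss that approximates the full supervised loss, including its nullspace part, up to striped components of the image. For every stationary field without such components, one estimator computed from a single measurement is asymptotically as accurate as the minimum mean squared error (MMSE) estimator at any strictly higher noise level. On average over the noise level, it converges to the MMSE estimator itself. The same holds for posterior probabilities of patches. Counterexamples show that the hypotheses on the pixel values, the stripes and the band cannot simply be removed. The results are information-theoretic: the constants are not explicit, and the general estimator uses exhaustive search.

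## 1 Introduction

A linear imaging system records

$$y=Ax+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I), \tag{1}$$

where $x\in\mathbb R^n$ is an image and $A$ is a known matrix, usually with a large nullspace. With enough ground truth, supervised learning reaches the MMSE estimator $\mathbb E[x\mid y]$. The central question of self-supervised imaging is when measurements alone can do the same.

Sechaud et al. (2025) address this question for a single operator and an image distribution invariant under transformations $T_g$. Their equivariant splitting loss yields the MMSE estimator given a split $A_1$ of the operator, provided that

$$Q_{A_1}=\mathbb E[(AT_g)^\top AT_g\mid A_1]$$

has full rank. If $A$ is a cyclic blur or a Fourier mask and the $T_g$ are translations, then $Q_{A_1}=A^\top A$, and the condition fails whenever $A$ is incomplete. Their decision table accordingly rules out translations for deblurring, magnetic resonance imaging (MRI) and computed tomography (CT). This agrees with the impossibility results of Chen et al. (2021) and Tachella et al. (2023). Yet these operators are central to imaging, and translation invariance is the most widely used symmetry.

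The impossibility arguments alter the images inside the nullspace. We show that quantized images leave almost no room for such alterations. Up to stripes, each pixel of a quantized image is a continuous function of the image's content in any open frequency band. This function may be far too unstable to apply to noisy data. However, learning only needs a nearly unbiased target, whose noise can be averaged over the pixels of a large image.

Our contributions are as follows.

1. In every dimension, a quantized scene is determined by any open frequency band, up to stripes in finitely many lattice directions (Theorem 1).
2. For any known compact class of scenes with this uniqueness property, we construct a self-supervised loss that approximates the full supervised loss. The operator must stably measure the band and the mean. No stability is required outside the band, and the constants do not depend on the image size (Theorem 2).
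3. For stationary fields in such a class that have no stripes, a single measurement suffices to reach the supervised MMSE in the large-image limit, up to an arbitrarily small increase in noise level (Theorem 3 and Corollary 1).

The operator is deterministic and no measurement is held out. The results cover band-limited blur, Cartesian MRI with a calibration region, and Fourier models of limited-angle and sparse-view CT (Section 5).

## 2 Related work

**Self-supervised losses.** Generalized SURE (Eldar, 2009) estimates the supervised loss projected onto the row space of $A$. Measurement splitting reaches the nullspace when the targets cover the signal space, either through varying masks (Millard & Chiew, 2023; Xu et al., 2026) or through transformations (Sechaud et al., 2025; Walder et al., 2026). Tachella & Davies (2026) survey the area. In our setting all the virtual operators $AT_g$ may share one nullspace. To our knowledge, no earlier result gives MMSE-optimal self-supervised reconstruction in that case for a nonparametric class of distributions. We borrow the noise splitting of Pang et al. (2021), and the classical unbiased estimation of a nonlinear function of a normal mean (Stefanski, 1989).

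**Universal estimation.** Universal denoisers attain the Bayes risk of an unknown stationary source through invertible channels (Weissman et al., 2005; Sivaramakrishnan & Weissman, 2008). For Gaussian random matrices, Jalali & Poor (2017) prove universal almost lossless recovery. Zhu et al. (2015) and Ma et al. (2016) conjecture guarantees relative to the noisy MMSE. Those arguments rely on invertibility or on randomness of the operator, and we assume neither. Our Proposition 1 combines the entropy chain rule, as used by Yang & Barron (1999), with the pinning technique of Montanari (2008) and Raghavendra & Tan (2012).

**Spectral gaps.** By theorems of Szegő and Helson, a finite-valued sequence with a spectral gap is periodic. Borichev et al. (2017) prove versions for stationary processes and ask about $\mathbb Z^d$. Lachièze-Rey (2025) treats integer-valued fields with simply connected spectrum. Our Theorem 1(a) allows any open gap. Its first step is an integer filter in the spirit of Fekete (1923) and of integer-forcing equalization (Ordentlich & Erez, 2012). Its second step is due to Kari & Szabados (2020). Theorem 1(b) is an elementary form of sparse super-resolution (Donoho, 1992).

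At a fixed image size, a few Fourier coefficients can determine a binary image (Levinson et al., 2023). Its distribution is then identifiable from unlimited data. Learning from one measurement requires bounds that do not deteriorate with the image size, and these are what we prove.

## 3 Background

### 3.1 Scenes, images and tasks

A *scene* is an element $X$ of $[-1,1]^{\mathbb Z^d}$, and $(T_hX)_i=X_{i+h}$. A *scene class* $\mathcal X$ is a shift-invariant set of scenes that is closed, hence compact, in the product topology. The main example is the class of quantized scenes

$$\mathcal X_q=\{-1,-1+1/q,\dots,1\}^{\mathbb Z^d}.$$

The image $x$ is the restriction of a scene to $\Lambda=\{0,\dots,L-1\}^d$, so $n=L^d$. Shifts and convolutions of images are cyclic. We write $\bar x$ both for the mean pixel value and for the corresponding constant image. The operator $A=A_L$ is deterministic and $\sigma>0$ is known. Limits are taken as $L\to\infty$.

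A *task* is a Lipschitz function $\Psi:\mathbb R^W\to[-1,1]$, where $W\subset\mathbb Z^d$ is finite. It acts at each pixel by $\Psi(x)_i=\Psi((x_{i+w})_{w\in W})$. With $\kappa=\mathrm{Lip}(\Psi)\sqrt{|W|}$, we have $\|\Psi(x)-\Psi(x')\|\le\kappa\|x-x'\|$.

Reconstruction is the task $\Psi(x)=x$, clipped to $[-1,1]$. On $\mathcal X_q$, the indicator of any patch value extends to a task, and its conditional mean is the posterior probability of that patch.

For a random scene, the supervised benchmark is

$$\mathrm{mmse}_L(\sigma)=\tfrac1n\,\mathbb E\,\|\Psi(x)-\mathbb E[\Psi(x)\mid y]\|^2 .$$

It lies in $[0,1]$ and is nondecreasing in $\sigma$.

### 3.2 Noise splitting

Draw $\omega\sim\mathcal N(0,\sigma^2I)$ independently. For an integer $k\ge1$, set

$$v=y+\omega/k,\qquad y'=y-k\omega . \tag{2}$$

Given $x$, these are independent measurements through $A$, with noise levels $\sigma\sqrt{1+k^{-2}}$ and $\sigma\sqrt{1+k^2}$ (Pang et al., 2021). We use $v$ as the input and build the target from $y'$.

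## 4 Method

A *band* is a nonempty open set $B=-B$ in the frequency torus $(\mathbb R/2\pi\mathbb Z)^d$. Let $\Pi$ be the orthogonal projector onto the discrete Fourier modes with frequency in $B\cup\{0\}$.

**Assumption 1 (the operator measures the band).** We have $\|A\|_F^2=O(n)$, and there are matrices $R=R_L$ with $\sup_L\|R\|<\infty$ such that

$$\sup_{x\in[-1,1]^n}\|RAx-\Pi x\|=o(\sqrt n).$$

Appendix A describes the estimator, and Appendix B contains all proofs.

### 4.1 Scene classes determined by a band

A *$B$-filter* is a real kernel $\varphi\in\ell^1(\mathbb Z^d)$ whose Fourier series vanishes outside $B$. Two scenes *agree on $B$* if $\varphi*(X-X')=0$ for every $B$-filter $\varphi$.

**Definition 1.** A class $\mathcal X$ is *determined by $B$* if there are nonzero vectors $h_1,\dots,h_J\in\mathbb Z^d$, with $J\ge0$, such that any $X,X'\in\mathcal X$ that agree on $B$ satisfy

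$$\prod_{j=1}^J(I-T_{h_j})\,(X-X')=0 .$$

The factor $I-T_h$ annihilates the scenes that are periodic along $h$, which we call stripes. The definition concerns noiseless uniqueness only.

**Theorem 1.** *Let $B$ be any band.*

*(a) For every $q$, the class $\mathcal X_q$ is determined by $B$.*

*(b) For every $s$ there is an $N$ such that the class of real-valued scenes with at most $s$ nonzero pixels in each cube of side $2N+1$ is determined by $B$, with $J=0$.*

### 4.2 Proposed loss

Let $M_{h,k}=\frac1k\sum_{t=0}^{k-1}T_{th}$. We measure the stripes of an image by

$$\Delta_k(x)=\max_{j\le J}\ n^{-1/2}\|M_{h_j,k}(x-\bar x)\|,$$

with $\Delta_k=0$ if $J=0$.

Our target is a sum of cosines of filtered measurements:

$$u_i=\sum_{l}a_l\,e^{s_{l,i}^2/2}\cos\big((\Phi_lRy')_i+\theta_l\big). \tag{3}$$

The sum is finite. Each $\Phi_l$ is a cyclic convolution with a $B$-filter plus a multiple of $x\mapsto\bar x$. The number $s_{l,i}^2$ is the known noise variance of $(\Phi_lRy')_i$. For a map $f$ with values in $[-1,1]^n$, the loss is

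$$\mathcal L_k(f)=\|f(v)-u\|^2 . \tag{4}$$

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal X$ be determined by $B$, and fix a task $\Psi$ and $\sigma_0>0$. For every $k$ there are coefficients and filters in (3), and constants $K_k\ge1$ and $L_k$, with the following property.*

*Let $L\ge L_k$ and $\sigma\le\sigma_0$, and let $x$ be the image of any scene in $\mathcal X$. Put $e_k(x)=1/k+2^J\kappa\,\Delta_k(x)$. Then, with expectations taken over the noise:*

*(i) $\|\mathbb E u-\Psi(x)\|\le\sqrt n\,e_k(x)$.*

*(ii) There is a number $c(x)$ such that, for every $f$,*

$$\big|\,\mathbb E\mathcal L_k(f)-\mathbb E\|f(v)-\Psi(x)\|^2-c(x)\big|\le2n\,e_k(x).$$

*(iii) If $\hat f$ minimizes $\mathcal L_k$ over a finite family $\mathcal F$ for the single measurement at hand, then*

$$\tfrac1n\mathbb E\|\hat f(v)-\Psi(x)\|^2\le\tfrac1n\mathbb E\min_{f\in\mathcal F}\|f(v)-\Psi(x)\|^2+6K_k\sqrt{\frac{\log|\mathcal F|}{n}}+4e_k(x).$$

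The theorem holds image by image, and the error includes the nullspace of $A$. Since $K_k$ does not depend on $L$, one measurement can select among $e^{o(n)}$ reconstructors.

### 4.3 Reaching the MMSE estimator

For a stationary random field, let $\bar X$ be its spatial mean. This is the shift-invariant $L^2$ limit of its averages over large cubes.

**Assumption 2 (stationarity without stripes).** The field $X$ is stationary, lies in $\mathcal X$ almost surely, and satisfies $\frac1k\sum_{t<k}X_{th}\to\bar X$ in $L^2$ for every nonzero $h\in\mathbb Z^d$.

The last condition holds whenever the covariance tends to zero at infinity, at any rate. It therefore holds for all mixing fields and for mixtures of them.

We next need a small family of reconstructors that competes with the MMSE estimator of every stationary field.

**Proposition 1.** *Suppose that $\|A\|_F^2=O(n)$. Let $\beta>0$, and let $v$ be a measurement whose noise level $\varsigma_L$ is bounded away from zero. The family $\mathcal F_\beta$ of Appendix A.1 does not depend on the field, and it has at most $e^{\beta n}$ members for large $L$. For every stationary random scene,*

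$$\limsup_{L\to\infty}\Big[\tfrac1n\mathbb E\min_{f\in\mathcal F_\beta}\|f(v)-\Psi(x)\|^2-\mathrm{mmse}_L(\varsigma_L)\Big]\le0 .$$

The loss (4) finds a nearly best member without ground truth. This gives our main result.

**Theorem 3.** *Let Assumption 1 hold, and let $\mathcal X$ be determined by $B$, for example $\mathcal X=\mathcal X_q$. For every task $\Psi$ there is an estimator $\hat\Psi_L(y)$ that uses one measurement, does not depend on the law of the field, and has the following property. For every field satisfying Assumption 2 and every $\sigma'>\sigma$,*

$$\limsup_{L\to\infty}\Big[\tfrac1n\mathbb E\|\hat\Psi_L(y)-\Psi(x)\|^2-\mathrm{mmse}_L(\sigma')\Big]\le0 .$$

The benchmark uses the whole operator $A$ and the true distribution, with no restriction on architecture or receptive field. The small loss in noise level disappears on average.

**Corollary 1.** *Under the same hypotheses, for all $0<\sigma_1<\sigma_2$,*

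$$\int_{\sigma_1}^{\sigma_2}\tfrac1n\,\mathbb E\,\big\|\hat\Psi_L(y)-\mathbb E[\Psi(x)\mid y]\big\|^2\,d\sigma\longrightarrow0 .$$

*If $\mathrm{mmse}_L$ converges pointwise, then the integrand tends to zero for all but countably many $\sigma$.*

On $\mathcal X_q$, indicator tasks therefore recover the posterior distribution of each patch of a fixed size, in the same mean-square sense.

## 5 Applications and limits

### 5.1 Operators

Each operator in the table satisfies Assumption 1 with $R=\Pi A^\dagger$. Fourier masks use the unitary transform, with real and imaginary parts as separate measurements.

| Operator | Condition | Band |
|---|---|---|
| Cyclic blur | Fixed summable kernel with nonzero sum | Small ball around $0$ |
| Cartesian MRI | A fixed positive fraction of central lines is acquired, and the other lines are arbitrary | Central slab |
| Limited-angle CT (Fourier model) | The mask contains $0$ and a fixed open double wedge | The wedge |
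| Sparse-view CT (gridded Fourier model) | At least $\gamma L$ equispaced radial lines, with $\gamma>0$ fixed | Ball of radius $2\gamma$ |

In the last row, a grid frequency is acquired if it lies within half a grid step of a line. With $K$ lines, this includes every grid point within $K/\pi$ steps of the origin.

Assumption 1 is preserved by adding rows, and by changing $Ax$ by $o(\sqrt n)$ uniformly in $x$, as long as $\|A\|_F^2=O(n)$. Zero-padded blurs are thus covered too.

### 5.2 Deblurring with convolutional networks

For blur, ordinary translation-equivariant networks reach the MMSE of the infinite scene at every noise level. Enumerate all ReLU networks that have a finite input window, rational weights and a scalar output clipped to $[-1,1]$. Apply each network at every pixel. Let $k_L\le\sqrt L$ be the slowly growing sequence of Appendix A.2.

**Corollary 2.** *Let $A$ be cyclic convolution with a summable kernel $a$ of nonzero sum. Let the field satisfy Assumption 2 with $\mathcal X=\mathcal X_q$, and let $Y=a*X+\sigma N$ on $\mathbb Z^d$, where $N$ is standard white Gaussian noise. If $\hat f$ minimizes $\mathcal L_{k_L}$ over the first $k_L$ networks, then*

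$$\limsup_{L\to\infty}\tfrac1n\mathbb E\|\hat f(v)-\Psi(x)\|^2\le\mathbb E\big(\Psi(X)_0-\mathbb E[\Psi(X)_0\mid Y]\big)^2 .$$

### 5.3 Removing a hypothesis

**Proposition 2.** *Consider reconstruction in dimension $d=1$. In each case below there are two stationary fields such that, for every $\sigma>0$, no sequence of estimators $\hat x$ satisfies $\frac1n\mathbb E\|\hat x-\mathbb E[x\mid y]\|^2\to0$ for both.*

*(a) Stripes: $A=\Pi$ with $B=(-\pi/2,\pi/2)$, and the fields are quantized but periodic.*

*(b) No quantization: $A$ is as in (a), and the fields are real-valued with covariance tending to zero.*

*(c) No band: $A$ keeps every second pixel, and the fields are quantized with covariance tending to zero.*

*(d) No mean: $A$ is a cyclic blur whose kernel sums to zero, and the fields are constant and quantized.*

In particular, among summable cyclic blurs, a nonzero sum is exactly the condition for Theorem 3 to hold on $\mathcal X_q$. Part (b) explains why our results are compatible with the impossibility theorems for real-valued signals.

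## 6 Conclusion

Equivariance of the forward operator does not by itself prevent self-supervised learning in its nullspace. For a known class of scenes, noiseless uniqueness from one frequency band, up to stripes, is enough. For stationary fields without stripes, one large noisy image then gives the supervised optimum in the sense of Theorem 3. Quantization provides this uniqueness for every band.

The results have clear limits. The scene must be quantized before acquisition, on the pixel grid used by $A$. The constants $K_k$ come from a compactness argument and are likely to be enormous, so we make no claim about images of practical size. The general estimator is also not efficient. Finding the best dependence of $K_k$ on the bandwidth and on the number of gray levels is the natural next problem.

## A Details about the method

### A.1 The candidate reconstructors

Enumerate all triples $(Q_r,b_r,\mu_r)$, $r\ge1$. Here $Q_r$ and $b_r$ are positive integers, and $\mu_r$ is a strictly positive rational distribution on cubic patches of side $b_r$ with values in $\{-1,-1+1/Q_r,\dots,1\}$.

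Define a prior $\nu_r$ on images as follows. Place $\lfloor L/b_r\rfloor^d$ disjoint cubes in $\Lambda$ and fill them independently from $\mu_r$. Fill the remaining pixels independently and uniformly on the same grid. Finally, apply a uniform cyclic shift.

For $S\subset\Lambda$ and an assignment $a$ of grid values to $S$, set

$$f_{r,S,a}(v)=\mathbb E_{z\sim\nu_r}\big[\Psi(z)\ \big|\ Az+\varsigma N=v,\ z_S=a\big],$$

where $N$ is standard Gaussian and $\varsigma$ is the noise level of $v$.

The family $\mathcal F_\beta$ consists of these maps for which

$$r\le n\quad\text{and}\quad\binom n{|S|}(2Q_r+1)^{|S|}\le e^{\beta n/2}.$$

It has at most $n(n+1)e^{\beta n/2}$ members.

### A.2 The estimator

Take $K_k$ and $L_k$ from Theorem 2 with $\sigma_0=2\lceil\sigma\rceil$, and put $\beta_k=(kK_k)^{-2}$.

The *level-$k$ estimator* $g_k$ takes a measurement with known noise level at most $\sigma_0$. It splits that measurement as in (2) and returns $\hat f(v)$, where $\hat f$ minimizes $\mathcal L_k$ over $\mathcal F_{\beta_k}$.

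Let $k_L$ be the largest $k\le\sqrt L$ with $L\ge L_k$ and $K_k\le n^{1/4}$, or $1$ if there is none. Then $k_L\to\infty$. The final estimator has three steps.

1. Split $y$ into $(v,y')$ at level $k_L$.
2. Compute $g_1(v),\dots,g_{k_L}(v)$, using fresh synthetic noise.
3. Return as $\hat\Psi_L(y)$ the one with the smallest loss $\mathcal L_{k_L}$.

Ties are broken in a fixed order.

## B Proofs

### B.1 Proof of Theorem 1

Choose a real Schwartz function $F$ on $\mathbb R^d$ with compactly supported Fourier transform, such that $F(0)=1$ and $F(j)=0$ for $j\in\mathbb Z^d\setminus\{0\}$. For instance, multiply a product of sinc functions by a band-limited Schwartz function equal to $1$ at the origin.

Fix $\xi_0\in B$ and put

$$\varphi(i)=F(i/T)\cos\langle\xi_0,i\rangle .$$

By Poisson summation, the Fourier series of $\varphi$ is supported within $O(1/T)$ of $\pm\xi_0$. Fix an integer $T$ large enough that this support lies in $B$. Then $\varphi$ is a $B$-filter, and so is its product with any real polynomial. It decays faster than any power, and $\varphi(Tj)=\mathbf 1_{j=0}$.

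**Lemma 1.** *For every $\eta\in(0,1)$ there are a $B$-filter $b$ and a nonzero, finitely supported $p:\mathbb Z^d\to\mathbb Z$ with $\|p-b\|_1\le\eta$.*

*Proof.* For an integer $N$, let

$$\Gamma=\{-TN,\dots,2TN-1\}^d,\qquad V=\lceil2|\Gamma|/\eta\rceil,\qquad E=V^{(3T)^d}.$$

For each $a:\{0,\dots,N-1\}^d\to\{0,\dots,E\}$, consider the $B$-filter $b_a=\sum_ja_j\varphi(\cdot-Tj)$. There are $(E+1)^{N^d}>V^{|\Gamma|}$ choices of $a$.

Divide $[0,1)$ into $V$ equal intervals. By the pigeonhole principle, there are $a\ne a'$ such that the fractional parts of $b_a$ and $b_{a'}$ fall in the same interval at every point of $\Gamma$.

Set $b=b_a-b_{a'}$. Set $p=\lfloor b_a\rfloor-\lfloor b_{a'}\rfloor$ on $\Gamma$, and $p=0$ elsewhere. Then

$$\|p-b\|_1\le\frac{|\Gamma|}{V}+EN^d\sum_{|i|_\infty>TN}|\varphi(i)| .$$

The first term is at most $\eta/2$. The second tends to zero as $N\to\infty$, because $E$ grows only polynomially in $N$. Take $N$ large enough that the sum is at most $\eta$.

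Finally, $b(Tj)=a_j-a'_j$ is a nonzero integer for some $j$. Hence $\|b\|_1\ge1>\eta$, and $p\neq0$. ∎

**Part (a).** Apply Lemma 1 with $\eta=1/(4q)$. Let $X,X'\in\mathcal X_q$ agree on $B$, and put $D=q(X-X')$. Then $D$ is integer-valued, $|D|\le2q$, and $b*D=0$. So $p*D=(p-b)*D$ is integer-valued and bounded by $1/2$. It is therefore zero.

The rest follows Kari & Szabados (2020). Write convolution with $p$ as $\sum_{w\in\mathcal V}p_wT_w$, with all $p_w\ne0$. Define

$$P_e=\sum_{w\in\mathcal V}p_wT_{ew},\qquad C_0=2q\|p\|_1 .$$

Suppose that $P_eD=0$ and that $r>C_0$ is prime. The Frobenius identity gives $P_e^{\,r}\equiv P_{er}\pmod r$. Thus every entry of $P_{er}D$ is divisible by $r$. These entries are bounded by $C_0<r$, so $P_{er}D=0$.

Let $M=C_0!$. For $j\ge0$, every prime factor of $1+jM$ exceeds $C_0$. Starting from $P_1D=0$, we obtain $P_{1+jM}D=0$ for all $j\ge0$.

Fix $w_0\in\mathcal V$ and expand

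$$\prod_{w\ne w_0}(t-T_{Mw})=\sum_jc_jt^j$$

in the commutative ring generated by the shifts. Substituting $t=T_{Mw}$ gives zero unless $w=w_0$. Hence

$$\sum_jc_jP_{1+jM}=\sum_wp_wT_w\sum_jc_jT_{Mw}^{\,j}=p_{w_0}T_{w_0}\prod_{w\ne w_0}(T_{Mw_0}-T_{Mw}).$$

The left side annihilates $D$. Since shifts are invertible,

$$\prod_{w\ne w_0}(I-T_{M(w-w_0)})D=0 .$$

The vectors $M(w-w_0)$ are nonzero and depend only on $B$ and $q$.

**Part (b).** The class is closed and shift-invariant. Choose $N$ such that

$$\sum_{|i|_\infty>N}|\varphi(i)|(1+|i|)^{2s}\le\tfrac12 .$$

Let $D$ be the difference of two scenes of the class that agree on $B$. Multiply $\varphi(i)$ by $1-\langle i,j\rangle/|j|^2$ for every $j\ne0$ with $|j|_\infty\le N$ and $D_j\ne0$. There are at most $2s$ such factors, each bounded by $1+|i|$.

The product $\psi$ is a $B$-filter, as is its reflection, so $\sum_i\psi(i)D_i=0$. Also $\psi(0)=1$, and $\psi$ vanishes at each of the chosen points $j$. It follows that $|D_0|\le\|D\|_\infty/2$. The same argument applies at every pixel, so $D=0$. ∎

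### B.2 Proof of Theorem 2

**Step 1: approximation on the scene class.** Put

$$G=\prod_{j\le J}(I-M_{h_j,k}).$$

Each $I-M_{h,k}$ is a polynomial multiple of $I-T_h$. So $GX=GX'$ whenever $X,X'\in\mathcal X$ agree on $B$.

On the compact set $\mathcal X\times[-1,1]$, define the continuous function

$$g(X,c)=\Psi\big(G(X-c)+c\big)_0 .$$

Consider the linear span of the functions $\cos((\varphi*X)_0+\lambda c+\theta)$, where $\varphi$ is a $B$-filter and $\lambda,\theta\in\mathbb R$. It is an algebra of continuous functions that contains the constants.

Suppose that this algebra does not separate $(X,c)$ from $(X',c')$. Then $c=c'$, and $(\varphi*X)_0=(\varphi*X')_0$ for every $B$-filter. Shifts of $B$-filters are $B$-filters, so $X$ and $X'$ agree on $B$. Consequently $g(X,c)=g(X',c')$.

The Stone–Weierstrass theorem, applied to the quotient by this equivalence relation, gives a finite sum with

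$$\Big|g(X,c)-\sum_la_l\cos\big((\varphi_l*X)_0+\lambda_lc+\theta_l\big)\Big|\le\frac1{2k}\quad\text{on }\mathcal X\times[-1,1]. \tag{5}$$

**Step 2: finite images.** Let $\Phi_lx=\varphi_l*x+\lambda_l\bar x$, with cyclic convolution. Then $\|\Phi_l\|\le\|\varphi_l\|_1+|\lambda_l|$. The multiplier of $\Phi_l$ vanishes outside $B\cup\{0\}$, so $\Phi_l\Pi=\Phi_l$.

Put $x^{(k)}=G(x-\bar x)+\bar x$. Consider a pixel $i$ at distance more than $\sqrt L$ from the complement of $\Lambda$. For large $L$ we have $\Psi(x^{(k)})_i=g(T_iX,\bar x)$, and

$$|(\varphi_l*x)_i-(\varphi_l*X)_i|\le2\sum_{|j|>\sqrt L}|\varphi_l(j)|=o(1).$$

The remaining pixels form a vanishing fraction of $\Lambda$, and all terms in (5) are bounded. By Assumption 1, also $\|\Phi_lRAx-\Phi_lx\|=o(\sqrt n)$.

Apply (5) to $(T_iX,\bar x)$. These estimates give an $L_k$, independent of the scene, such that for $L\ge L_k$,

$$\Big\|\sum_la_l\cos(\Phi_lRAx+\theta_l)-\Psi(x^{(k)})\Big\|\le\frac{\sqrt n}{k}, \tag{6}$$

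where the cosine acts entrywise.

**Step 3: removing the noise bias.** For $Z\sim\mathcal N(0,s^2)$,

$$\mathbb E\,e^{s^2/2}\cos(t+Z)=\cos t .$$

Hence the mean of the target (3) is exactly the sum in (6).

Next, $x-x^{(k)}=(I-G)(x-\bar x)$, and

$$I-G=\sum_j\Big(\prod_{i<j}(I-M_{h_i,k})\Big)M_{h_j,k}.$$

Each factor $I-M_{h_i,k}$ has norm at most $2$. Therefore $\|x-x^{(k)}\|\le2^J\sqrt n\,\Delta_k(x)$. Together with (6) and the Lipschitz bound on $\Psi$, this proves (i).

Write $t=\Psi(x)$. Since $u$ and $v$ are independent given $x$,

$$\mathbb E\mathcal L_k(f)-\mathbb E\|f(v)-t\|^2=\mathbb E\|u\|^2-\|t\|^2-2\langle\mathbb Ef(v),\mathbb Eu-t\rangle .$$

Part (ii) follows from (i) and $\|f(v)\|\le\sqrt n$.

**Step 4: selection.** Write $y'=Ax+\tau N$, where $N$ is standard Gaussian and $\tau\le\tau_0:=\sigma_0\sqrt{1+k^2}$. Let

$$\rho_l=\tau_0(\|\varphi_l\|_1+|\lambda_l|)\sup_L\|R\| .$$

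Then $s_{l,i}\le\rho_l$. So $N\mapsto u$ is Lipschitz for the Euclidean norms, with constant at most

$$K_k=1+\sum_l|a_l|\rho_le^{\rho_l^2/2}.$$

This constant does not depend on $L$ or $x$.

We use Gaussian concentration in the following form. If $H$ is a $K$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\lambda(H-\mathbb EH)}\le e^{\lambda^2K^2/2}$ for all real $\lambda$ (Boucheron et al., 2013, Theorem 5.5). Consequently, the maximum of $m$ centered functions of this kind has expectation at most $K\sqrt{2\log m}$.

Condition on $v$. Abbreviate $f(v)$ to $f$, and let $f^*$ minimize $\|f-t\|$ over $\mathcal F$. The inequality $\mathcal L_k(\hat f)\le\mathcal L_k(f^*)$ gives

$$\|\hat f-t\|^2\le\|f^*-t\|^2+2\max_{f\in\mathcal F}\langle f-f^*,u-\mathbb Eu\rangle+4\sqrt n\,\|\mathbb Eu-t\| .$$

Each inner product is a centered $2\sqrt nK_k$-Lipschitz function of $N$, and $N$ is independent of $v$. The middle term therefore has expectation at most $4K_k\sqrt{2n\log|\mathcal F|}$. This proves (iii).

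The argument also applies when the members of $\mathcal F$ use additional independent randomness, by conditioning on it. ∎

### B.3 Proof of Proposition 1

The size bound is in Appendix A.1. Fix a large integer $Q$. Constants $C$ below do not depend on $Q$ or $L$.

**Step 1: a prior close in relative entropy.** Round the pixels of $X$ independently and without bias to the two nearest multiples of $1/Q$. The rounded field is stationary. Let $z$ be its restriction to $\Lambda$. Given $x$, the errors $z_i-x_i$ are independent, centered and bounded by $1/Q$.

Let $H_b$ be the entropy of the rounded field on a cube of side $b$, and let $H_*=\inf_bH_b/b^d$. Choose $b$ with $H_b\le b^d(H_*+Q^{-2})$. Then choose a strictly positive rational $\mu$ whose cross-entropy against the patch law is at most $H_b+b^dQ^{-2}$.

Let $r$ index the triple $(Q,b,\mu)$. The uniform pixels in $\nu_r$ cost $o(n)$, and the random shift costs at most $\log n$. Since $H_L\ge nH_*$,

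$$D(P_z\|\nu_r)\le-H_L+n(H_*+2Q^{-2})+o(n)\le2nQ^{-2}+o(n).$$

Let $P$ be the true law of $(z,v)$. Let $P'$ be the law under which $z\sim\nu_r$ and $v=Az+\varsigma_LN$. By the chain rule and convexity of relative entropy,

$$D(P\|P')\le D(P_z\|\nu_r)+\frac{\mathbb E\|A(x-z)\|^2}{2\varsigma_L^2}\le\frac{Cn}{Q^2} \tag{7}$$

for large $L$. Here we used $\mathbb E\|A(x-z)\|^2\le\|A\|_F^2/Q^2$.

**Step 2: pinning.** Draw $t=\lceil n/Q\rceil$ independent uniform pixels $i_1,\dots,i_t$, and put $S_j=\bigcup_{l\le j}(i_l+W)$. Let $m_j$ and $m'_j$ be the conditional means of $\Psi(z)$ given $(v,z_{S_j})$ under $P$ and $P'$, respectively.

By Pinsker's inequality, the means of a $[-1,1]$-valued function under two laws differ by at most $\sqrt{2D}$, where $D$ is their relative entropy. Reveal $v$, and then the patches $z_{i_1+W},z_{i_2+W},\dots$ in order. The chain rule gives

$$D(P\|P')\ge\sum_{j<t}\tfrac12\,\mathbb E\big((m_j-m'_j)_{i_{j+1}}\big)^2=\sum_{j<t}\frac{\mathbb E\|m_j-m'_j\|^2}{2n}.$$

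The equality holds because $i_{j+1}$ is uniform and independent of $(z,v,S_j)$.

By (7), there is a deterministic set $S$ with $|S|\le|W|n/Q$ whose two conditional means satisfy

$$\mathbb E\|m-m'\|^2\le Cn/Q .$$

**Step 3: comparison.** By definition, $m'=f_{r,S,z_S}(v)$. Moreover,

$$\log\Big[\binom n{|S|}(2Q+1)^{|S|}\Big]\le Cn\,\frac{\log Q}{Q}.$$

For large $Q$, and then large $L$, the map $f_{r,S,a}$ thus belongs to $\mathcal F_\beta$ for every assignment $a$.

Orthogonality of conditional expectation gives

$$\mathbb E\|m'-\Psi(z)\|^2=\mathbb E\|m-\Psi(z)\|^2+\mathbb E\|m-m'\|^2\le\mathbb E\big\|\mathbb E[\Psi(x)\mid v]-\Psi(z)\big\|^2+\frac{Cn}{Q}.$$

Replacing $\Psi(z)$ by $\Psi(x)$ changes each squared error by at most $4\kappa n/Q$. The upper limit in the proposition is therefore at most $C/Q$. Let $Q\to\infty$. ∎

### B.4 Proof of Theorem 3

**Stripes.** Put

$$\eta_k=\sum_{j\le J}\Big\|\frac1k\sum_{t<k}X_{th_j}-\bar X\Big\|_{L^2}.$$

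By Assumption 2, $\eta_k\to0$.

Cyclic averaging preserves the mean, and removing the mean is an orthogonal projection. Hence

$$\|M_{h,k}(x-\bar x)\|\le\|M_{h,k}(x-\bar X)\| .$$

The average along $h$ wraps around the boundary for at most a fraction $k\|h\|_1/L$ of the pixels. At the other pixels, stationarity applies. This gives

$$\mathbb E\Delta_k(x)\le\eta_k+C\sqrt{k/L}, \tag{8}$$

where $C$ depends only on the $h_j$. In particular, $\mathbb Ee_{k_L}(x)\to0$, because $k_L\to\infty$ and $k_L\le\sqrt L$.

**The level-$k$ estimator.** The input $v$ of Appendix A.2 has noise level $\varsigma_L=\sigma\sqrt{1+k_L^{-2}}$. This is at most $\sigma_0$ and tends to $\sigma$.

Fix $k$. Apply Theorem 2(iii) to $\mathcal F_{\beta_k}$, and note that $6K_k\sqrt{\beta_k}=6/k$. Average over $x$, and use Proposition 1 and (8). We obtain

$$\tfrac1n\mathbb E\|g_k(v)-\Psi(x)\|^2\le\mathrm{mmse}_L\big(\varsigma_L\sqrt{1+k^{-2}}\big)+\frac{10}k+2^{J+2}\kappa\,\eta_k+o(1). \tag{9}$$

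If $\sigma\sqrt{1+k^{-2}}<\sigma'$, then the first term on the right is at most $\mathrm{mmse}_L(\sigma')$ for large $L$.

**The final selection.** Apply Theorem 2(iii) at level $k_L$ to the family $\{g_1,\dots,g_{k_L}\}$. The error terms are at most

$$6n^{1/4}\sqrt{\frac{\log k_L}{n}}+4\,\mathbb Ee_{k_L}(x)=o(1). \tag{10}$$

So, for every fixed $k$, the risk of $\hat\Psi_L$ exceeds that of $g_k$ by at most $o(1)$. Combine this with (9), and let $k\to\infty$. ∎

### B.5 Proof of Corollary 1

Let $r_L(\sigma)$ be the normalized risk of $\hat\Psi_L$. The construction is measurable in $\sigma$. By orthogonality, the integrand equals $r_L(\sigma)-\mathrm{mmse}_L(\sigma)$, which is nonnegative.

Fix $\eta>0$. All risks are bounded, so Theorem 3 and the reverse Fatou lemma give

$$\limsup_L\int_{\sigma_1}^{\sigma_2}\big(r_L(\sigma)-\mathrm{mmse}_L(\sigma+\eta)\big)\,d\sigma\le0 .$$

Since $0\le\mathrm{mmse}_L\le1$, a change of variables gives

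$$\int_{\sigma_1}^{\sigma_2}\big(\mathrm{mmse}_L(\sigma+\eta)-\mathrm{mmse}_L(\sigma)\big)\,d\sigma\le\eta .$$

Add the two inequalities and let $\eta\to0$.

If $\mathrm{mmse}_L$ converges pointwise, its limit is monotone and has at most countably many discontinuities. At every other $\sigma$, let $\sigma'\downarrow\sigma$ in Theorem 3. ∎

### B.6 Proof of Corollary 2

Couple the noises so that $y$ and $Y$ use the same noise on $\Lambda$. Since $a$ is summable and $k_L\to\infty$, we have $\mathbb E\|v-Y|_\Lambda\|^2=o(n)$.

Each fixed network is local, bounded and Lipschitz. Its normalized risk on $v$ therefore converges to its risk for estimating $\Psi(X)_0$ from $Y$.

By martingale convergence, $\mathbb E[\Psi(X)_0\mid Y]$ is an $L^2$ limit of $[-1,1]$-valued functions of finite windows of $Y$. Each such function is an $L^2$ limit of the enumerated networks. Theorem 2(iii) and (10) show that the selected network is asymptotically as good as each fixed one. The claim follows. ∎

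### B.7 Proof of Proposition 2

**(a)** Let $w$ be the $8$-periodic sequence with four entries $1$ followed by four entries $-1$. With $\phi$ uniform on $\{0,\dots,7\}$, set

$$X_i^\pm=\tfrac12w_{i+\phi}\pm\tfrac12(-1)^{i+\phi}.$$

Both fields are stationary and lie in $\mathcal X_1$. Take $L$ divisible by $8$.

The projector $\Pi$ retains the fundamental frequency $\pi/4$ of $w$. For either sign, the eight possible noiseless measurements are thus at mutual distances of order $\sqrt n$, and $\mathrm{mmse}_L\to0$.

On the other hand, $\Pi x^+=\Pi x^-$ and $\|x^+-x^-\|^2=n$. The two normalized risks of any estimator therefore sum to at least $1/2$.

**(b)** Let $\xi$ be uniform on $[0.3\pi,0.4\pi]$, and let $\phi$ be an independent uniform phase. Set

$$X_i^\pm=\tfrac12\cos(\xi i+\phi)\pm\tfrac12\cos(2\xi i+2\phi).$$

These fields are stationary, and their covariances tend to zero by the Riemann–Lebesgue lemma.

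The frequencies $\pm\xi$ lie inside $B$ and the frequencies $\pm2\xi$ lie outside, all at distance at least $0.1\pi$ from its boundary. Summing geometric series shows that the unitary Fourier coefficients of each tone on the other side of that boundary are $O(L^{-1/2})$. With $c_i=\cos(\xi i+\phi)$, it follows that

$$\|\Pi x^\pm-c/2\|=O(1),$$

uniformly in $(\xi,\phi)$.

The possible vectors $c$ have a Euclidean $1$-net of size polynomial in $n$. Least squares over this net estimates $c$ with expected squared error $O(\log n)$. Since $x_i^\pm=c_i/2\pm(c_i^2-1/2)$ is Lipschitz in $c_i$, we get $\mathrm{mmse}_L\to0$ for either sign.

Given $(\xi,\phi)$, the two measurement densities $p_\pm$ are Gaussian with means at distance $O(1)$. Hence $\int\min(p_+,p_-)\ge c_\sigma>0$. Also $\|x^+-x^-\|^2=n/2+O(1)$. The two normalized risks of any estimator therefore sum to at least $c_\sigma/4-o(1)$.

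**(c)** Concatenate independent blocks $(e,\pm e)$, where each $e$ is a uniform sign, and shift the sequence by a uniform element of $\{0,1\}$. This defines two stationary fields $X^\pm$ whose covariances vanish beyond lag one.

Under either field and either shift, the even pixels are independent uniform signs. So $y$ has the same law for both fields and is independent of the shift. At an interior odd pixel $i$, the posterior mean is

$$\pm\tfrac12\big(\tanh(y_{i-1}/\sigma^2)+\tanh(y_{i+1}/\sigma^2)\big),$$

where measurements are indexed by their pixels. The two posterior means differ by a fixed positive amount in mean square, so no estimator approaches both.

**(d)** The constant scenes $0$ and $1$ both give $Ax=0$, and each is its own posterior mean. ∎
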